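# Existence of Integer Valued Linear Time Series with Symmetric Skellam Marginals of Large Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which linear time series models, with martingale difference innovations, exist on $\mathbb Z$ with exactly the symmetric Skellam marginal $PD(\theta,\theta)$. Let $\Psi$ be the ratio of the marginal variance to the innovation variance. Every causal AR($p$) conditional mean is realized by a stationary ergodic Markov chain of order $p$ with this marginal when $\theta\ge C_p\Psi\log(2\Psi)$. For $p\ge2$ this order is optimal up to the logarithm, since certain cyclical AR(2) models need $\theta\ge(1/12-o(1))\Psi$. More generally, every autocorrelation function whose spectral density has an integrable logarithm belongs to a strictly stationary $PD(\theta,\theta)$ series with linear best predictors, when $\theta\ge C\Psi^4\log^2(2\Psi)$. Here $C$ is an absolute constant, and ergodicity is not claimed. This covers ARMA, long memory and overdifferenced models.

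*Key words and phrases*: Skellam distribution, Linear conditional mean, Pegram's operator, Hartman–Watson law, Szegő's condition.

## 1 Introduction

Time series on $\mathbb Z$ arise whenever counts are differenced or compared, and the Skellam distribution is commonly used for them in place of the normal distribution. A Gaussian series has three useful properties at once: its marginal is known, its autocorrelation is arbitrary, and its best predictor is linear. The integer valued models in use give up at least one of them.

Kim and Park [11], Zhang et al. [21] and Kachour and Truquet [10] used signed thinning operators to allow coefficients of both signs. Liu and Yuan [13] and Weiß and Zhu [18] used mean-preserving rounding, and the latter obtained the ordinary ARMA autocorrelations. In these models the marginal is not prescribed. Jia et al. [9] prescribed the marginal by transforming a latent Gaussian series, and Sei [16] prescribed it for Markov chains on a finite set. There the conditional mean is not linear in general. Pegram's operator [15] and the combined INAR($p$) model of Weiß [17] keep both the marginal and the linear conditional mean. Even when sign changes are added, however, such mixtures require $\sum|a_i|<1$ for the autoregressive coefficients.

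For the Skellam marginal, first order models were given by Freeland [4] and by Alzaid and Omair [1]. Wu and Wang [19] combined the latter with Pegram's operator, aiming at a flexible marginal together with correlation of either sign. Their work leads to the question of how far a marginal on $\mathbb Z$ restricts the linear dynamics. On the real line, a normal variance mixture is compatible with every linear model, because a Gaussian series can be multiplied by a random scale. Meitz et al. [14] give ergodic Student $t$ autoregressions. On $\mathbb Z$ this argument fails, since every rounding error is carried into the future by the dynamics.

In this paper, we show that the symmetric Skellam law has all three Gaussian properties for every purely nondeterministic autocorrelation, once its variance is large enough. To our knowledge this was not known even for AR(2) models. We also show that a variance condition cannot be avoided. The results are existence theorems, and the constants are not optimized.

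Section 2 gives definitions and basic properties. Section 3 states the theorems. Section 4 describes the construction, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2 Definition and Basic Properties

### 2.1 Skellam Distribution

The law $PD(\theta_1,\theta_2)$ is that of the difference of independent Poisson variables with means $\theta_1$ and $\theta_2$. Its mean zero member is
$$\mu(y)=e^{-2\theta}I_{|y|}(2\theta),\qquad \sum_y e^{zy}\mu(y)=e^{2\theta(\cosh z-1)},$$
where $I_\alpha$ is the modified Bessel function of the first kind. Let $\varphi_v$ be the $N(0,v)$ density, and let $D_v(y)=\varphi_v(y)/\sum_{n\in\mathbb Z}\varphi_v(n)$ be the discrete Gaussian law.

The Hartman–Watson theorem [8, 20] states that for $x>0$ there is a probability measure $H_x$ on $(0,\infty)$ with
$$I_{|\alpha|}(x)/I_0(x)=\int e^{-\alpha^2t/2}H_x(dt),\qquad\alpha\in\mathbb R .$$
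Putting $v=1/t$, we obtain a probability measure $w$ on $(0,\infty)$ such that
$$\mu=\int D_v\,w(dv).\tag{1}$$

**Lemma 1.** *Let $v_0=2\theta/5\ge1$ and $w_0=w((0,v_0))$. Then $0<w_0\le e^{-2\theta}$, and $w([u,\infty))\le2e^{2\theta-u/2}$ for $u\ge1$.*

### 2.2 Models and Properties

Let $\psi_0=1,\psi_1,\psi_2,\dots$ be real and square summable, and put $\psi_j=0$ for $j<0$. Write
$$\Psi=\sum_j\psi_j^2,\qquad b=\sup_j|\psi_j|\le\sqrt\Psi,\qquad \rho_k=\Psi^{-1}\sum_j\psi_j\psi_{j+k}.$$
A **$\psi$-series** is an integer valued process of the form
$$Z_t=m_t+\varepsilon_t,\qquad m_t=\sum_{j\ge1}\psi_j\varepsilon_{t-j},\tag{2}$$
where $\{\varepsilon_t\}$ is a strictly stationary, square integrable martingale difference sequence. The $\varepsilon_t$ are real and need not be independent. The autocorrelation of $\{Z_t\}$ is $\rho_k$, and $\operatorname{Var}Z_t=\Psi\operatorname{Var}\varepsilon_t$.

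A vector $(a_1,\dots,a_p)$ is causal if $1-\sum a_lz^l$ has no zero in $|z|\le1$. We then define $\psi$ by $\sum\psi_jz^j=(1-\sum a_lz^l)^{-1}$. In this case a $\psi$-series is the same as a stationary, square integrable, integer valued process with
$$E[Z_t\mid Z_s,\ s<t]=a_1Z_{t-1}+\dots+a_pZ_{t-p}.\tag{3}$$

Let $\mathcal F$ be the set of symmetric laws that are marginals of $\psi$-series.

**Lemma 2.** *(a) Any sequence of martingale difference sequences with uniformly bounded variances has a subsequence along which $\{(\varepsilon_t,m_t)\}$ converges in law. In the limit, $\{\varepsilon_t\}$ is a martingale difference sequence and $m_t$ is still given by (2).*

*(b) The set $\mathcal C=\{(\nu,M):\nu\in\mathcal F,\ \sum y^2\nu(y)\le M\}$ is convex and closed in the product space $\mathbb R^{\mathbb Z}\times\mathbb R$. The symmetrization of the marginal of any $\psi$-series lies in $\mathcal F$.*

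*(c) In the AR($p$) case, let $\Pi$ be a square integrable law of $(z_{-p},\dots,z_0)\in\mathbb Z^{p+1}$. Suppose that its first $p$ and last $p$ coordinates have the same law, and that $E_\Pi[z_0\mid z_{-p},\dots,z_{-1}]=\sum a_lz_{-l}$. Then the stationary Markov chain of order $p$ with block law $\Pi$ is a $\psi$-series. It is ergodic if $\Pi$ is positive everywhere.*

Lemmas 1 and 2 are proved in Appendix A.1.

## 3 Existence

### 3.1 Autoregressive Models

**Theorem 1.** *For every $p\ge1$ there is a constant $C_p$ with the following property. If $(a_1,\dots,a_p)$ is causal and*
$$\theta\ge C_p\,\Psi\log(2\Psi),$$
*then there is a stationary ergodic Markov chain of order $p$ on $\mathbb Z$, with all transition probabilities positive, that has marginal $PD(\theta,\theta)$ and satisfies (3).*

*Proof.* See Appendix A.6.

The innovation variance is $2\theta/\Psi$, so it only has to be logarithmically large, uniformly over the stationarity region. It cannot be arbitrarily small.

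**Theorem 2.** *Let $a_1\in(-2,2)$ be irrational and let $c<1/12$. For all $a_2>-1$ sufficiently close to $-1$, and all $0<\theta\le c\Psi$, no stationary process with marginal $PD(\theta,\theta)$ satisfies (3) with coefficients $(a_1,a_2)$.*

*Proof.* See Appendix A.7.

An AR(2) model is an AR($p$) model with trailing zeros. Hence, for each $p\ge2$, the order $\Psi\log(2\Psi)$ in Theorem 1 cannot be lowered to $o(\Psi)$.

### 3.2 General Linear Models

**Theorem 3.** *There is an absolute constant $C$ such that, for every square summable $\psi$ with $\psi_0=1$ and every*
$$\theta\ge C\,b^4\Psi^2\log^2(2\Psi),$$
*there is a $\psi$-series, not necessarily ergodic, with marginal $PD(\theta,\theta)$.*

*Proof.* See Appendix A.6.

**Corollary.** *Let $f\ge0$ be even on $[-\pi,\pi]$, with $\frac1{2\pi}\int f=1$ and*
$$\Psi=\exp\Big(-\frac1{2\pi}\int_{-\pi}^{\pi}\log f\Big)<\infty .$$
*If $\theta\ge C\Psi^4\log^2(2\Psi)$, there is a strictly stationary series with marginal $PD(\theta,\theta)$ and autocorrelation $\frac1{2\pi}\int e^{\mathrm ik\omega}f(\omega)\,d\omega$ whose best predictor from the infinite past is linear at every horizon.*

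*Proof.* Apply Theorem 3 to the Wold coefficients of $f$. By Kolmogorov's formula [3, Sections 5.7–5.8], their sum of squares is $\Psi$. For these coefficients $\varepsilon_t$ lies in the closed linear span of $\{Z_s:s\le t\}$. Thus the two sequences generate the same filtration, and $E[Z_{t+k}\mid Z_s,\,s\le t]=\sum_{j\ge k}\psi_j\varepsilon_{t+k-j}$. ∎

**Remark 1.** Some condition on $f$ is needed. By Borichev et al. [2], an ergodic integer valued process whose spectrum has a gap is periodic.

**Remark 2.** Theorem 1 has no analogue for $PD(\theta_1,\theta_2)$ with a fixed ratio $\theta_2/\theta_1<1$, including the Poisson case, even with an intercept in (3). Let $k(z)$ be the cumulant generating function of the centered marginal. For $p=1$, Jensen's inequality gives $k(-1)\ge k(-a_1)$. But $k(1)-k(-1)=2(\theta_1-\theta_2)(\sinh1-1)>0$. So the inequality fails for $a_1$ in a neighborhood of $-1$ that depends only on the ratio.

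## 4 Construction

We construct series whose marginals are very close to one component $D_v$ of (1), and which can be steered by more than their own error. Convexity then removes the error.

### 4.1 Parameter Settings

Theorems 1 and 3 are treated together, as two cases.

- **Case I** (Theorem 1): $K=p+1$, $\ \beta=4^p$, $\ L=C_0\log v$.
- **Case II** (Theorem 3): $K=1$, $\ \beta=5b^4$, $\ L=C_0\Psi\log(2\Psi)\log v$.

In both cases put
$$\tau=v/\Psi,\qquad\delta=e^{-L},\qquad R=R(v)=100\,v\log v.$$
We write $X\lesssim Y$ when $|X|\le v^CY$, with $C$ depending only on $K$. In particular $C$ does not depend on $C_0$. The constant $C_0$ depends only on $K$ and is chosen last, so that every factor $v^C\delta^{1/4}$ that occurs is small. We assume that $v$ exceeds a constant depending only on $K$, and that
$$\tau\ge4\beta L.\tag{4}$$
Under the hypothesis of either theorem, with its constant large enough, these assumptions hold for every $v\ge v_0=2\theta/5$. They imply $1\le\tau\le v$, $\Psi\le v$ and $\delta\ge e^{-v/4}$.

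Let $\mathcal W$ be the space of functions $h(y)=\int e^{\mathrm i\xi y}\lambda(d\xi)$, where $\lambda$ is an even, finite, real signed measure on $[-\pi,\pi]$. Let $\|h\|$ be the total variation of $\lambda$. For $|t|\le1$ define the Mehler operator $P_t$, and then $T$, by
$$P_th(y)=\int e^{\mathrm it\xi y-v(1-t^2)\xi^2/2}\lambda(d\xi),\qquad T=\sum_{j\ge1}\psi_j^2P_{\rho_j}.$$
Each $P_t$ is a contraction of $\mathcal W$, and $P_sP_t=P_{st}$. Writing $\hat g(z)=\int e^{zx}g(x)\,dx$, we have
$$\widehat{\varphi_vP_th}\,(\zeta)=\int e^{v(\zeta^2+2\mathrm it\zeta\xi-\xi^2)/2}\lambda(d\xi).\tag{5}$$

### 4.2 Steps of Generation

Choose $h\in\mathcal W$ with $\|h\|\le\delta^{1/2}$, taking $h=0$ in Case I. Choose numbers $M_0=1,M_1=0,M_2,\dots,M_K$ with $M_n-\int x^n\varphi_\tau(x)dx\lesssim\delta$. Given the past, proceed as follows.

1. Compute $m=m_t$ from (2).
2. Form
$$g_m(x)=\varphi_\tau(x)+\partial_x^2\big[h(m+x)\varphi_\tau(x)\big]=\varphi_\tau(x)\big(1+u_m(x)\big),$$
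and let $\bar u_m$ be $u_m$ truncated to $[-\frac14,\frac14]$.
3. For $x\in\mathbb Z-m$ put
$$q_m(x)=\varphi_\tau(x)\big(1+\bar u_m(x)\big)+(K+2-|x|)_+\,Q_m(x),$$
where $Q_m$ is the polynomial of degree at most $K$ for which $\sum_xx^nq_m(x)=M_n$, $0\le n\le K$.
4. Draw $\varepsilon_t$ from $q_m$ and set $Z_t=m_t+\varepsilon_t$.

Without the corrections, this is the sequential discrete Gaussian sampler of lattice algorithms [12, 5]. Making the first moments of a rounding error independent of the input is an idea from the theory of dither [6].

### 4.3 The Marginal Distribution

**Lemma 3.** *The mass function $q_m$ is well defined and satisfies $\frac12\varphi_\tau\le q_m\le2\varphi_\tau$. There is a $\psi$-series that follows Steps 1–4. Its marginal $\nu$ has second moment at most $2v$, and $\nu(y)\le e^{-y^2/(4v)}$.*

**Lemma 4.** *For this series and all integers $|y|\le2R$,*
$$\nu(y)-\varphi_v(y)-\big(\varphi_v\,(h+Th)\big)''(y)\lesssim\delta\,\varphi_v(y).$$
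*In the same range, $G(y)=E\varphi_\tau(y-m_0)$ lies between $\frac12\varphi_v(y)$ and $2\varphi_v(y)$.*

The term $h$ is the direct effect of the perturbation, and $Th$ is the effect of all earlier perturbations. The operator $T$ is not small, so the marginal cannot be corrected by simple iteration. The next result is the main step.

**Proposition 1.** *Let $\eta=\delta$ in Case I and $\eta=\delta^{3/4}$ in Case II. For every even function $s:\mathbb Z\to[-1,1]$ there is $\nu\in\mathcal F$ with second moment at most $3v$, with $\nu(y)\le2e^{-y^2/(4v)}$ for all $y$, and with*
$$\big|\nu(y)-(1+\eta s(y))D_v(y)\big|\le\tfrac12\eta D_v(y),\qquad0<|y|\le R.\tag{6}$$
*In Case I the underlying series has an everywhere positive block law.*

These statements are proved in Appendices A.2–A.5. In Case I we use a signed perturbation of paths whose effect disappears after $p$ steps. In Case II we use the inequality $1+\sum_{j\ge1}\psi_j^2\rho_j^n\ge1$, valid for even $n$.

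## 5 Examples

**Cycles.** A signed Pegram mixture sets $Z_t=\operatorname{sgn}(a_l)Z_{t-l}$ with probability $|a_l|$, and draws a fresh value otherwise. It works for every $\theta$, but for $p=2$ it covers only half of the stationarity triangle. Theorem 1 covers each point of the triangle for large $\theta$. By Theorem 2, no choice of operator covers the whole triangle at a fixed $\theta$.

**Fractional differencing.** Let $\sum\psi_jz^j=(1-z)^{-d}$ with $|d|<\frac12$. Then $b=1$ and $\Psi=\Gamma(1-2d)/\Gamma(1-d)^2$. Theorem 3 gives a Skellam series with exactly the ARFIMA$(0,d,0)$ autocorrelation and predictor [7] when $\theta\ge C\Psi^2\log^2(2\Psi)$.

For $d<0$ the spectral density vanishes at the origin, and the latent Gaussian model [9] cannot produce even this autocorrelation, at any $\theta$. Indeed, the spectral measure of that model is $\sum_kc_k^2F^{*k}$, where $F$ is the latent spectral measure and the $c_k$ are normalized Hermite coefficients of a monotone step function. Here $c_1\neq0$, and $c_k\ne0$ for infinitely many $k$. If the sum has a density, so does $F$. All high convolution powers of a density on the circle are bounded away from zero, and hence so is the sum.

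## 6 Conclusion and Prospect

The symmetric Skellam law of large variance is compatible with every causal linear model with martingale difference innovations. For each fixed autoregressive order $p\ge2$, the variance needed in the worst case is determined up to a logarithmic factor.

It remains open whether $\theta\ge C\Psi$ suffices for every $\psi$, and whether the series in Theorem 3 can always be chosen ergodic. Our last step is a separation argument, so it gives no formula for the transition probabilities. An explicit version would be useful for likelihood inference.

## References

[1] A. A. Alzaid and M. A. Omair. Poisson difference integer valued autoregressive model of order one. *Bull. Malays. Math. Sci. Soc.*, 37:465–485, 2014.

[2] A. Borichev, M. Sodin and B. Weiss. Spectra of stationary processes on $\mathbb Z$. In *50 Years with Hardy Spaces*. Birkhäuser, 2018.

[3] P. J. Brockwell and R. A. Davis. *Time Series: Theory and Methods*, 2nd ed. Springer, 1991.

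[4] R. K. Freeland. True integer value time series. *AStA Adv. Stat. Anal.*, 94:217–229, 2010.

[5] C. Gentry, C. Peikert and V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. *Proc. STOC*, 197–206, 2008.

[6] R. M. Gray and T. G. Stockham. Dithered quantizers. *IEEE Trans. Inform. Theory*, 39:805–812, 1993.

[7] J. R. M. Hosking. Fractional differencing. *Biometrika*, 68:165–176, 1981.

[8] P. Hartman and G. S. Watson. "Normal" distribution functions on spheres and the modified Bessel functions. *Ann. Probab.*, 2:593–607, 1974.

[9] Y. Jia, S. Kechagias, J. Livsey, R. Lund and V. Pipiras. Latent Gaussian count time series. *J. Amer. Statist. Assoc.*, 118:596–606, 2023.

[10] M. Kachour and L. Truquet. A $p$-order signed integer-valued autoregressive (SINAR($p$)) model. *J. Time Ser. Anal.*, 32:223–236, 2011.

[11] H.-Y. Kim and Y. Park. A non-stationary integer-valued autoregressive model. *Statist. Papers*, 49:485–502, 2008.

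[12] P. Klein. Finding the closest lattice vector when it's unusually close. *Proc. SODA*, 937–941, 2000.

[13] T. Liu and X. Yuan. Random rounded integer-valued autoregressive conditional heteroskedastic process. *Statist. Papers*, 54:645–683, 2013.

[14] M. Meitz, D. Preve and P. Saikkonen. A mixture autoregressive model based on Student's $t$-distribution. arXiv:1805.04010, 2018.

[15] G. G. S. Pegram. An autoregressive model for multilag Markov chains. *J. Appl. Probab.*, 17:350–362, 1980.

[16] T. Sei. Constructing Markov chains with given dependence and marginal stationary distributions. arXiv:2407.17682, 2024.

[17] C. H. Weiß. The combined INAR($p$) models for time series of counts. *Statist. Probab. Lett.*, 78:1817–1822, 2008.

[18] C. H. Weiß and F. Zhu. Mean-preserving rounding integer-valued ARMA models. arXiv:2402.15772, 2024.

[19] Y. Wu and D. Wang. Inference for a new signed integer valued autoregressive model based on Pegram's operator. arXiv:2305.04319, 2023.

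[20] M. Yor. Loi de l'indice du lacet brownien, et distribution de Hartman–Watson. *Z. Wahrsch. Verw. Gebiete*, 53:71–95, 1980.

[21] H. Zhang, D. Wang and F. Zhu. Inference for INAR($p$) processes with signed generalized power series thinning operator. *J. Statist. Plann. Inference*, 140:667–683, 2010.

## A Appendix

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Put $q=e^{-1/(2v)}$. Jacobi's triple product and Poisson summation give
$$\sum_y(-1)^yD_v(y)=\prod_{k\ge1}\Big(\frac{1-q^{2k-1}}{1+q^{2k-1}}\Big)^2=\frac{\sum_{k\in\mathbb Z}e^{-\pi^2v(2k+1)^2/2}}{\sum_{k\in\mathbb Z}e^{-2\pi^2vk^2}}.$$
This is positive, decreasing in $v$, and at least $e^{-\pi^2v/2}$ for $v\ge1$. Its $w$-integral is $e^{-4\theta}$. Hence $w_0\le e^{-4\theta+\pi^2\theta/5}\le e^{-2\theta}$.

For $v\ge1$,
$$\sum_ye^yD_v(y)=e^{v/2}\,\frac{\sum_y\varphi_v(y-v)}{\sum_y\varphi_v(y)}\ge\tfrac12e^{v/2}.$$
The $w$-integral of the left side is at most $e^{2\theta}$, which gives the tail bound.

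If $w_0=0$, then $H_{2\theta}$ has bounded support, so $I_{|\alpha|}(2\theta)$ is differentiable at $\alpha=0$. This contradicts $\partial_\alpha I_\alpha(x)|_{\alpha=0}=-K_0(x)<0$, where $K_0$ is the Macdonald function. ∎

*Lemma 2.* (a) The variance bound gives tightness and uniform integrability, so the martingale difference property passes to the limit. The sums $\sum_{j>J}\psi_j\varepsilon_{t-j}$ tend to zero in $L^2$ uniformly, so the formula for $m_t$ also passes to the limit.

(b) Mixtures of laws of $\psi$-series, and reflections of $\psi$-series, are again $\psi$-series. Closedness follows from (a) and Fatou's lemma, because stationarity and integer values are preserved under weak limits.

(c) The chain satisfies (3). If $\Pi>0$, the associated chain on $\mathbb Z^p$ is irreducible and has an invariant probability, so it is ergodic. ∎

### A.2 Proof of Lemma 3

Integration by parts gives
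$$\hat g_m(z)=e^{\tau z^2/2}+z^2\int e^{\mathrm i\xi m+\tau(z+\mathrm i\xi)^2/2}\lambda(d\xi).\tag{7}$$
By Poisson summation,
$$\sum_{x\in\mathbb Z-m}e^{zx}g_m(x)=\sum_{k\in\mathbb Z}e^{2\pi\mathrm ikm}\hat g_m(z+2\pi\mathrm ik).$$
If $|\operatorname{Im}z|\le1$, $|\xi|\le\pi$ and $k\ne0$, then $|\operatorname{Im}z+\xi+2\pi k|\ge2|k|$. Since $e^{-2\tau}\le\delta$, it follows that
$$\sum_xe^{zx}g_m(x)-\hat g_m(z)\lesssim\delta e^{\tau(\operatorname{Re}z)^2/2},\qquad|\operatorname{Re}z|\le v,\ |\operatorname{Im}z|\le1.\tag{8}$$

The functions $g_m$ and $\varphi_\tau$ have the same integrals against $x^n$ for $n\le K$, because either $h=0$ or $K=1$. By (8) and Cauchy's estimate on $|z|\le\tau^{-1/2}$, we get $\sum_xx^ng_m(x)-M_n\lesssim\delta$. The truncation satisfies $|\bar u_m-u_m|\le u_m^2\lesssim\delta(1+x^4)$, so it changes these sums by $\lesssim\delta$.

The linear system for $Q_m$ has the matrix $\big(\sum_x(K+2-|x|)_+x^{i+j}\big)_{0\le i,j\le K}$. This matrix is positive definite, continuous and periodic in $m$, so its inverse is bounded in terms of $K$. Hence the coefficients of $Q_m$ are $\lesssim\delta$, and
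$$q_m(x)-g_m(x)\lesssim\delta(1+x^4)\varphi_\tau(x).\tag{9}$$
It also follows that $\frac12\varphi_\tau\le q_m\le2\varphi_\tau$, and that the law $q_m$ is weakly continuous in $m$.

Let $\Lambda_m(z)=\sum_xe^{zx}q_m(x)$ and $\Delta_m=\Lambda_m-\hat g_m$. We claim that for $|\operatorname{Re}z|\le v$,
$$\Delta_m(z)\lesssim|z|^2e^{\tau(\operatorname{Re}z)^2/2}\big(\delta+\mathbf 1\{|\operatorname{Im}z|>1\}\big).\tag{10}$$
For $|\operatorname{Im}z|>1$, bound $\Lambda_m$ and $\hat g_m$ separately. For $|\operatorname{Im}z|\le1$, (8) and (9) give (10) without the factor $|z|^2$. This suffices when $|z|\ge\tau^{-1/2}$. On the remaining disc use Schwarz's lemma, since $\Delta_m(0)=\Delta_m'(0)=0$.

For real $|z|\le v$, (7) and (10) give
$$\Lambda_m(z)\le e^{\tau z^2/2}(1+v^{-3}z^2).\tag{11}$$
For all real $z$, the bound $q_m\le2\varphi_\tau$ gives $\Lambda_m(z)\le4e^{\tau z^2/2}$. Together these imply $\Lambda_m(z)\le e^{\tau z^2}$ on $\mathbb R$.

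Put $\varepsilon_t=0$ for $t\le0$, run Steps 1–4, and shift time by an independent uniform variable on $\{1,\dots,n\}$. By Lemma 2(a), a subsequence converges as $n\to\infty$ to a stationary process, which is a $\psi$-series. It follows Steps 1–4 because $q_m$ is weakly continuous in $m$. Successive conditioning and Fatou's lemma give
$$E\exp\Big(\sum_lz_l\varepsilon_{-l}\Big)\le\exp\Big(\tau\sum_lz_l^2\Big)\tag{12}$$
for real square summable $(z_l)$. In particular $Ee^{zZ_0}\le e^{vz^2}$, which yields both bounds on $\nu$. ∎

### A.3 Proof of Lemma 4

We use Lindeberg's replacement method on Laplace transforms. Let $z=(z_l)_{l\ge0}$ be complex and square summable, with $\sum(\operatorname{Re}z_l)^2\le v^2$. Put
$$Y_j=\sum_{l>j}z_l\varepsilon_{-l},\qquad A_j(z)=\exp\Big(\frac\tau2\sum_{l\le j}z_l^2\Big)Ee^{Y_j}.$$
By (12), $A_j(z)\to A_\infty(z)=\exp(\frac\tau2\sum z_l^2)$. By (11), $E|e^{Y_j}|\le2\exp(\frac\tau2\sum_{l>j}(\operatorname{Re}z_l)^2)$. Conditioning on the past before time $-j$ gives
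$$A_{j-1}(z)-A_j(z)=\exp\Big(\frac\tau2\sum_{l<j}z_l^2\Big)E\Big[\big(\Lambda_{m_{-j}}(z_j)-e^{\tau z_j^2/2}\big)e^{Y_j}\Big].\tag{13}$$
Define
$$N_j(z)=|z_j|^2\exp\Big(\frac\tau2\sum_{l\ge0}(\operatorname{Re}z_l)^2-\frac\tau2\sum_{l<j}(\operatorname{Im}z_l)^2\Big).$$
By (7) and (10),
$$A_{j-1}(z)-A_j(z)\lesssim N_j(z)\big(\delta^{1/2}+\mathbf 1\{|\operatorname{Im}z_j|>1\}\big).\tag{14}$$

Fix $|y|\le2R$ and let $\zeta=y/v+\mathrm i\omega$ with $\omega$ real. Then $\hat G(\zeta)=A_0(\zeta\psi)$, and $(y/v)^2\Psi\le v^2$. Let $z^{j,\xi}_l=\zeta\psi_l+\mathrm i\xi\psi_{l-j}$. Inserting (7) and the formula for $m_{-j}$ in (13), we get
$$A_{j-1}(\zeta\psi)-A_j(\zeta\psi)=\zeta^2\psi_j^2\int A_j(z^{j,\xi})\,\lambda(d\xi)+r_j,\tag{15}$$
where, by (10), $r_j\lesssim N_j(\zeta\psi)\big(\delta+\mathbf 1\{|\omega\psi_j|>1\}\big)$.

To handle the indicators we use
$$(\operatorname{Im}z_n)^2\le\beta\sum_{l<n}(\operatorname{Im}z_l)^2.\tag{16}$$

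- For $z=\zeta\psi$, (16) holds for all $n\ge1$. In Case II this follows from $\psi_0=1$. In Case I it follows from $\psi_n=\sum a_l\psi_{n-l}$ and $\sum|a_l|\le2^p$.
- The sequence $z=z^{j,\xi}$ occurs only in Case II. There (16) holds for $n>j$, because $z_n=(\psi_n-\psi_j\psi_{n-j})z_0+\psi_{n-j}z_j$.

Whenever one of these indicators equals one, the sum in (16) is therefore at least $1/\beta$. That sum is always at least $\omega^2$. By (4), for the sequences and indices just listed,
$$N_n(z)\le|z_n|^2\mathcal E,\qquad N_n(z)\mathbf 1\{|\operatorname{Im}z_n|>1\}\le\delta|z_n|^2\mathcal E,\qquad\mathcal E=e^{y^2/(2v)-\tau\omega^2/4}.$$
Thus $\sum_j|r_j|\lesssim\delta(1+\omega^2)\mathcal E$. Summing (14) over the indices $n>j$ gives
$$A_j(z^{j,\xi})-A_\infty(z^{j,\xi})\lesssim\delta^{1/2}(1+\omega^2)\mathcal E,\qquad A_\infty(z^{j,\xi})=e^{v(\zeta^2+2\mathrm i\rho_j\zeta\xi-\xi^2)/2}.$$
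Now sum (15) over $j\ge1$, and use (5) and $\|h\|\le\delta^{1/2}$. With $G_*=\varphi_v+(\varphi_vTh)''$, the result is
$$\hat G(\zeta)-\hat G_*(\zeta)\lesssim\delta(1+\omega^4)\mathcal E.$$
Fourier inversion on the line $\operatorname{Re}\zeta=y/v$ gives, for $0\le k\le4$,
$$(G-G_*)^{(k)}(y)=\frac1{2\pi}\int(-\zeta)^ke^{-\zeta y}(\hat G-\hat G_*)(\zeta)\,d\omega\lesssim\delta\varphi_v(y).$$
In particular $(G-\varphi_v)^{(k)}(y)\lesssim\delta^{1/2}\varphi_v(y)$, which proves the claim on $G$.

Finally, $\nu(y)=Eq_{m_0}(y-m_0)$ and $Eg_{m_0}(y-m_0)=G(y)+(hG)''(y)$. By (9) and the identity
$$x^4\varphi_\tau=\tau^4\varphi_\tau^{(4)}+6\tau^3\varphi_\tau''+3\tau^2\varphi_\tau,$$
these two expectations differ by $\lesssim\delta\varphi_v(y)$. Replacing $G$ by $G_*$, and $hG$ by $h\varphi_v$, costs the same amount. ∎

### A.4 Proof of Proposition 1 in Case I

**i. Matching moments.** Let $\mu_s$ equal $(1+\delta s)D_v$ on $0<|y|\le R$ and $D_v$ on $|y|>R$, with the remaining mass at $0$. It is a symmetric law with $\mu_s-\varphi_v\lesssim\delta\varphi_v$ on $\mathbb Z$. By Poisson summation, its cumulants $\kappa_n$, $n\le K$, differ from those of $N(0,v)$ by $\lesssim\delta$.

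Let $M_n$ be the moments that correspond formally to the cumulants $\kappa_n/\sum_j\psi_j^n$ for even $n$, and $0$ for odd $n$. The denominators are at least one, and the one for $n=2$ is $\Psi$. So these $M_n$ are allowed in Section 4.2. Take the resulting series, with marginal $\nu$.

The conditional moments of $\varepsilon_t$ up to order $K$ are constant. Hence its mixed moments of total order at most $K$ factorize as for independent variables, and cumulants add. The series (2) converges in $L^K$ by (12). Therefore $\nu$ and $\mu_s$ have the same moments up to order $K$.

Put $d=\mu_s-\nu$ and
$$c(y)=\sum_{n\le y}\binom{y-n+K-1}{K-1}d(n)=-\sum_{n>y}\binom{y-n+K-1}{K-1}d(n).$$
The binomial coefficient is read as a polynomial in $n$, and the two expressions agree because the moments match. The first expression gives
$$\sum_{l=0}^K(-1)^l\binom Kl c(n-l)=d(n).\tag{17}$$
Lemma 4 gives $d(n)\lesssim\delta\varphi_v(n)$ for $|n|\le2R$, and Lemma 3 gives $|d(n)|\le2e^{-n^2/(4v)}$ otherwise. Use the first expression for $y\le0$ and the second for $y>0$. Then
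$$c(y)\lesssim\delta\varphi_v(y)+e^{-R^2/v}\lesssim\delta\varphi_v(y),\qquad|y|\le R+K.\tag{18}$$

**ii. A perturbation that disappears after $p$ steps.** For a word $(z_{-p},\dots,z_p)$ write $m_i=\sum_la_lz_{i-l}$, $0\le i\le p$. Fix a past $\mathbf z=(z_{-p},\dots,z_{-1})$ and an integer $y$. Define a reference path by
$$n_i=z_i\ \ (i<0),\qquad n_0=y,\qquad n_i=\Big\lfloor\sum_la_ln_{i-l}\Big\rfloor\ \ (1\le i\le p).$$
Consider the words that extend $\mathbf z$, with $z_0=y+l$ for some $0\le l\le K$, and with $z_i\in\{n_i,n_i+1\}$ for $i\ge1$. Give such a word the signed weight
$$W_{\mathbf z,y}=(-1)^l\binom Kl\prod_{i=1}^p\ell_i,\qquad\ell_i=\begin{cases}m_i-n_i,&z_i=n_i+1,\\1-m_i+n_i,&z_i=n_i.\end{cases}$$
The $\ell_i$ are the weights of mean-preserving rounding, extended linearly, and they may be negative. The two values of $\ell_i$ sum to one and give $z_i$ the mean $m_i$. The signed measure $W_{\mathbf z,y}$ has three properties.

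- (W1) Its sum over $z_0$, with all other coordinates fixed, is zero. Indeed, $\prod\ell_i$ is a polynomial in $z_0$ of degree at most $p<K$.
- (W2) Its $z_0$-marginal has mass $(-1)^l\binom Kl$ at $y+l$.
- (W3) For $0\le i\le p$ and fixed earlier coordinates, $\sum_{z_i,\dots,z_p}(z_i-m_i)W_{\mathbf z,y}=0$. For $i=0$ this uses $K\ge2$.

**iii. Positivity.** Let $\mathbb P$ denote the law of the series from part i. Put
$$J(\mathbf z,y)=\min_{0\le l\le K}\varphi_\tau(y+l-m_0),\qquad\bar J(y)=\sum_{\mathbf z}\mathbb P(\mathbf z)J(\mathbf z,y),$$
$$\Xi=\sum_{|y|\le R+K}\frac{c(y)}{\bar J(y)}\sum_{\mathbf z}\mathbb P(\mathbf z)J(\mathbf z,y)\,W_{\mathbf z,y}.$$
The minimum is attained at $l=0$ or $l=K$, and $\varphi_\tau(x+K)\varphi_\tau(x-K)=e^{-K^2/\tau}\varphi_\tau(x)^2$. With $x=y-m_0$, this gives
$$J(\mathbf z,y)\ge e^{-K^2}\frac{\varphi_\tau(x)^2}{\varphi_\tau(x)+\varphi_\tau(x-K)}.$$
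By the Cauchy–Schwarz inequality and Lemma 4,
$$\bar J(y)\ge e^{-K^2}\frac{G(y)^2}{G(y)+G(y-K)}\ge v^{-C}\varphi_v(y),$$
where we used $\varphi_v(y-K)\le v^{200K}\varphi_v(y)$. Hence $c(y)/\bar J(y)\lesssim\delta$ by (18).

On the support of $W_{\mathbf z,y}$ we have $|m_i-n_i|\le1+2^pK$ for $i\ge1$. Thus $W_{\mathbf z,y}\lesssim1$. Since $q_m\ge\frac12\varphi_\tau$, each such word has probability at least $v^{-C}\mathbb P(\mathbf z)J(\mathbf z,y)$. A word receives contributions from at most $K+1$ values of $y$. So $|\Xi|\lesssim\delta\,\mathbb P$, and consequently $|\Xi|\le\mathbb P/(2p+2)$ on words.

**iv. The corrected chain.** Let $\Pi$ be the $(p+1)$-block law of $\mathbb P$, let $\Xi_i$ be the marginal of $\Xi$ on $(z_{i-p},\dots,z_i)$, and put
$$\Pi'=\Pi+\Xi_0+\dots+\Xi_p.$$
Then $\frac12\Pi\le\Pi'\le\frac32\Pi$, and $\Pi>0$ everywhere. By (W1), $\Pi'$ has mass one.

The difference between the first and last $p$-coordinate marginals of $\Pi'$ telescopes. It equals the difference between the marginals of $\Xi$ on $(z_{-p},\dots,z_{-1})$ and on $(z_1,\dots,z_p)$, and both vanish by (W1). The conditional mean is preserved by (W3). So Lemma 2(c) applies to $\Pi'$.

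By (W1), only $\Xi_0$ changes the marginal of the last coordinate. By (W2) and (17), the new marginal equals $\mu_s$ on $|y|\le R$. It is at most $\frac32\nu$ everywhere, so Lemma 3 gives the moment and tail bounds. Symmetrizing preserves all these properties. ∎

### A.5 Proof of Proposition 1 in Case II

**i. Removing the second derivative.** Let $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ and
$$S(x)=\sum_{0<|n|\le R}s(n)\operatorname{sinc}(x-n)+c\operatorname{sinc}x,$$
with $c$ chosen so that $\int S\varphi_v=0$. Since $\int\varphi_v\operatorname{sinc}=\frac1{2\pi}\int_{-\pi}^\pi e^{-v\xi^2/2}d\xi\ge v^{-1}$, we have $S\in\mathcal W$ and $\|S\|\lesssim1$. Also $S(y)=s(y)$ at the integers $0<|y|\le R$.

As in the semigroup solution of Stein's equation, put
$$H=v^2\int_0^1(1-t)\,P_t(S'')\,dt.$$
Then $H\in\mathcal W$ and $\|H\|\lesssim1$. Let $\lambda_S$ be the measure of $S$, and write $\gamma=\mathrm iv\zeta\xi$. By (5), the transform of $(\varphi_vH)''$ is
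$$\int e^{v(\zeta^2-\xi^2)/2}\,(e^\gamma-1-\gamma)\,\lambda_S(d\xi).$$
The term $1$ contributes nothing because $\int S\varphi_v=0$, and the term $\gamma$ is odd in $\xi$. Hence $(\varphi_vH)''=\varphi_vS$.

**ii. Inverting $1+T$.** Let $k=\lceil6\Psi\log v\rceil$ and $N=\lceil C_1\Psi\log(2\Psi)\rceil$, with $C_1$ a large absolute constant. For even $n$ put
$$d_n=1+\sum_{j\ge1}\psi_j^2\rho_j^n\ge1.$$
A polynomial $\sum_{n<N}c_nt^n$ bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^N$ on the unit circle, by Bernstein's inequality. So $\sum|c_n|\le5^N$. Apply the Hahn–Banach theorem to the functional $\sum_{n\text{ even}}c_n/d_n$. It gives a signed measure $\chi_0$ on $[-1,1]$, of total variation at most $5^N$, with $\int t^n\chi_0(dt)=1/d_n$ for even $n<N$.

Put $U=\int P_t\,\chi_0(dt)$ and
$$h_0=\sum_{l=0}^{k-1}(-T)^lH+(-T)^kUH.$$
Then
$$(1+T)h_0-H=(-T)^k\big[(1+T)U-1\big]H=\int P_tH\,\chi(dt)$$
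for a signed measure $\chi$. Composition of these operators is multiplicative convolution of their measures, under which moments multiply. So the even moments of $\chi$ of order less than $N$ vanish, and its total variation is at most $2\Psi^{k+1}5^N$. The Cauchy–Schwarz inequality gives $\rho_j^2\le1-1/\Psi$ for $j\ge1$. Hence $\chi$ is supported in $|t|\le v^{-3}$.

For $|y|\le R$ consider
$$F(t)=\frac{(\varphi_vP_tH)''(y)}{\varphi_v(y)}=\int\Big[\Big(\mathrm it\xi-\frac yv\Big)^2-\frac1v\Big]e^{\mathrm it\xi y-v(1-t^2)\xi^2/2}\lambda_H(d\xi).$$
It extends to an even entire function of $t$, and $F(t)\lesssim1$ for complex $|t|\le v^{-2}$. On $|t|\le v^{-3}$ it therefore differs from its Taylor polynomial of degree $N-1$ by $\lesssim v^{-N}$. That polynomial integrates to zero against $\chi$. Thus
$$\int F\,d\chi\lesssim\Psi^{k+1}(5/v)^N\le v^{8\Psi\log\Psi-N/2}.$$
For $C_1$ large this gives $|\int F\,d\chi|\le\frac14$, that is,
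$$\big|(\varphi_v(1+T)h_0)''(y)-\varphi_v(y)S(y)\big|\le\tfrac14\varphi_v(y),\qquad|y|\le R.$$

**iii. Conclusion.** For an absolute constant $C_2$,
$$\|h_0\|\le(k+5^N)\Psi^k\|H\|\le v^{C_2\Psi\log(2\Psi)}.$$
This is at most $\delta^{-1/4}$ when $C_0\ge4C_2$. So $h=\eta h_0$ satisfies $\|h\|\le\delta^{1/2}$, and Lemma 4 gives
$$|\nu(y)-(1+\eta s(y))\varphi_v(y)|\le(\eta/4+v^C\delta)\varphi_v(y),\qquad0<|y|\le R.$$
Since $v^C\delta\le\eta/8$ and $\varphi_v/D_v=1+O(e^{-v})$, (6) follows. Lemma 3 and symmetrization complete the proof. ∎

### A.6 Proofs of Theorems 1 and 3

By the choice of the constants in the theorems, $\theta$ is large and Proposition 1 applies to every $v\ge v_0$. Write $\eta_v$ for its $\eta$, so that $\eta_v\ge e^{-v/4}$. Let $\nu_*$ be the law it gives for $v=v_0$ and $s=0$. Define
$$\Gamma=\int_{v<v_0}(D_v-\nu_*)\,w(dv),\qquad B_v(y)=\begin{cases}\frac12\eta_vD_v(y),&|y|\le R(v),\\-2e^{-y^2/(4v)},&|y|>R(v).\end{cases}$$

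**i. The available correction exceeds the error.** We claim that
$$\int_{v\ge v_0}B_v(y)\,w(dv)\ge|\Gamma(y)|\qquad\text{for all }y\ne0.\tag{19}$$
By symmetry take $y>0$.

Suppose first that $y\le R(v_0)$. Lemma 1 and (6) give $|\Gamma(y)|\le2e^{-2\theta}e^{-y^2/(2v_0)}$. The integrand in (19) is nonnegative, and $w([v_0,6\theta])\ge\frac12$ by Lemma 1. On that interval
$$B_v(y)\ge\frac{e^{-3\theta/2}\,e^{-y^2/(2v_0)}}{2(1+\sqrt{12\pi\theta})}.$$
This proves (19) in the first range.

Suppose now that $y>R(v_0)$, so that $y\ge40\theta$. Let $v_y>v_0$ solve $R(v_y)=y$. Then $v_y\le y/(50\log y)$, and hence $e^{-y^2/(4v)}\le y^{-12y}$ for $v\le v_y$. So $|\Gamma(y)|$ and the negative part of the integral are each at most $2y^{-12y}$.

On the other hand, $\mu(y)\ge e^{-2\theta}\theta^y/y!\ge y^{-2y}$. With $u=8y\log y$, Lemma 1 gives $w([u,\infty))\le y^{-3y}$. By (1),
$$\int_{[v_y,u)}D_v(y)\,w(dv)\ge y^{-2y}-y^{-12y}-y^{-3y}\ge\tfrac12y^{-2y}.$$
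On this interval $\eta_v\ge y^{-2y}$. So the positive part of the integral in (19) is at least $\frac14y^{-4y}$, and (19) follows.

**ii. Separation.** Put
$$\mu'=\frac{\mu-w_0\nu_*}{1-w_0},\qquad\bar M=\frac3{1-w_0}\int_{v\ge v_0}v\,w(dv)<\infty.$$
Then $\mu'$ is symmetric and summable with total mass one, and
$$(1-w_0)\mu'=\int_{v\ge v_0}D_v\,w(dv)+\Gamma.$$
Suppose $(\mu',\bar M)\notin\mathcal C$. Write $\nu f=\sum_yf(y)\nu(y)$. By Lemma 2(b) and the Hahn–Banach theorem, there are a bounded function $f$ and real numbers $c,\alpha$ with
$$\nu f+cM\ge\alpha>\mu'f+c\bar M\qquad\text{for all }(\nu,M)\in\mathcal C.\tag{20}$$
All the measures here are symmetric with mass one, so we may take $f$ even with $f(0)=0$.

For each $v\ge v_0$, apply Proposition 1 with $s=-\operatorname{sgn}f$, and insert the resulting pair $(\nu,3v)$ in (20). This gives
$$\alpha\le D_vf+3cv-\sum_y|f(y)|B_v(y).$$
Integrating over $v\ge v_0$, we obtain
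$$(1-w_0)\alpha\le(1-w_0)(\mu'f+c\bar M)+\sum_y|f(y)|\Big(|\Gamma(y)|-\int_{v\ge v_0}B_v(y)\,w(dv)\Big).$$
The last sum is nonpositive by (19), which contradicts (20). Hence $\mu'\in\mathcal F$, and by convexity $\mu=(1-w_0)\mu'+w_0\nu_*\in\mathcal F$. In Case II this is Theorem 3.

**iii. Ergodicity.** In Case I, mix the block laws that belong to $\mu'$ and $\nu_*$ with weights $1-w_0$ and $w_0$. The mixture has marginal $\mu$ and satisfies the conditions of Lemma 2(c). It is positive everywhere because $w_0>0$. Lemma 2(c) gives Theorem 1. ∎

### A.7 Proof of Theorem 2

Let $V(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. This function is even, $1$-periodic and $1$-Lipschitz, with average $\frac16$. It is the variance of mean-preserving rounding [18]. Every integer valued $X$ with mean $m$ has variance at least $V(m)$, because $E[(X-\lfloor m\rfloor)(X-\lfloor m\rfloor-1)]\ge0$.

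Write $a_2=-r$. The usual AR(2) variance formula is
$$\Psi=\frac{1+r}{(1-r)\big((1+r)^2-a_1^2\big)},$$
so $\Psi$ has order $(1-r)^{-1}$ as $r\to1$. Modulo one, $m_t$ equals $a_1Z_{t-1}+(1-r)Z_{t-2}$. If the process exists, then, with $Z\sim PD(\theta,\theta)$,
$$\frac{2\theta}\Psi=E\varepsilon_t^2\ge EV(m_t)\ge EV(a_1Z)-(1-r)E|Z|.\tag{21}$$

Suppose that the process exists along a sequence $r\to1$ with $0<\theta\le c\Psi$. Passing to a subsequence, there are two cases.

*Case 1: $\theta\le\bar\theta$ stays bounded.* The values $Z=\pm1$ give $EV(a_1Z)\ge2\theta e^{-2\bar\theta}V(a_1)$, and $E|Z|\le EZ^2=2\theta$. So (21) yields $\Psi^{-1}+1-r\ge e^{-2\bar\theta}V(a_1)>0$. This is false in the limit.

*Case 2: $\theta\to\infty$.* Since $a_1$ is irrational,
$$Ee^{2\pi\mathrm ika_1Z}=e^{-2\theta(1-\cos2\pi ka_1)}\to0\qquad\text{for every integer }k\ne0.$$
Thus $a_1Z$ modulo one converges to the uniform law, and $EV(a_1Z)\to\frac16$. Also $(1-r)E|Z|\le(1-r)\sqrt\Psi\to0$. Then (21) gives $2c\ge\frac16$, contrary to $c<\frac1{12}$. ∎
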